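# Natural selection and minor-allele coding in two-sample summary-data Mendelian randomization: Egger bias and the minimax exponent in an equilibrium model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rerandomized Egger (REgger) estimator fits an intercept to remove directional pleiotropy under minor-allele coding. Which allele is minor, however, is an outcome of evolution. We ask what happens when natural selection is the source of the directional pleiotropy. We consider $p$ independent SNPs at Wright's low-mutation equilibrium, with fixed GWAS precision. Before selection acts, the sign of the exposure effect is unrelated to the direct effects on the outcome and on fitness, and the direct fitness effects are unimodal. Suppose that the exposure affects fitness and that the two direct effects are associated in one direction. Then the rerandomized inverse variance weighted (RIVW) estimator is inconsistent. If selection through the exposure is moderate, REgger has a strictly larger bias in the same direction, at every fixed instrument threshold. We then construct a consistent estimator by extrapolating across allele frequency. For bounded exposure effects and arbitrarily heavy-tailed fitness effects, it attains the minimax rate $p^{-\omega/2}$ up to logarithmic factors. The exponent is an explicit ratio of elliptic integrals determined by the minor allele frequency cutoff $x_0$, and $\omega=1-x_0+O(x_0^3)$.

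**Keywords:** directional pleiotropy; minor-allele coding; natural selection; minimax rate.

## 1 Introduction

Two-sample Mendelian randomization (MR) estimates a causal effect from the associations of single nucleotide polymorphisms (SNPs) with an exposure and an outcome, reported by separate genome-wide association studies (GWASs). MR-Egger regression allows the direct effects of the SNPs on the outcome to have a nonzero mean. It requires the InSIDE assumption, that these effects are independent of instrument strength [1]. The RIVW estimator of Ma, Wang and Wu [2] removes measurement-error bias and the winner's curse from regression through the origin. The REgger estimator of Su et al. [3] does the same for Egger regression.

A regression with an intercept depends on which allele of each SNP is counted [4]. Recent work gives coding-invariant formulations and partial checks of InSIDE [5, 6], and compares codings for the intercept test [7]. REgger counts the minor allele. This rule does not use the estimated effects, but it does depend on the true ones, because alleles that reduce fitness tend to become minor. Natural selection is therefore an obvious reason why minor alleles might shift a trait in one direction. The methods above place their assumptions on the observed SNPs, so they do not say whether an intercept can absorb this mechanism.

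It is well known that selection shapes genetic covariances [8] and links effect size to allele frequency [9]. The bias studied here is analogous to the collider bias caused by selection of study participants [10], with genomic sites in place of participants. To our knowledge, neither its effect on Egger regression nor the best attainable accuracy in its presence has been determined.

In this paper, we impose InSIDE on sites before selection acts and let allele frequencies follow Wright's equilibrium law [11]. We obtain two results in this model.

1. **The intercept can correct in the wrong direction.** Under a sign condition and moderate selection through the exposure, selection creates directional pleiotropy, yet REgger is strictly more biased than RIVW (Theorem 1).
2. **Common variants still determine the causal effect.** Under boundedness conditions that leave the tails of the direct fitness effects unrestricted, we find the exact minimax exponent and an estimator that attains it (Theorems 2 and 3).

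The second result rests on quantitative analytic continuation. The role of harmonic measure in such problems is classical [12], and complex analysis has given sharp statistical exponents before, notably in population recovery [13]. We use the conformal map of Zolotarev's problem [14] and a contour formula of Carleman type [15].

## 2 Assumptions and Notation

At each biallelic site, choose the effect allele by a fair coin. Let $\gamma$ be its effect on the exposure. Its effect on the outcome and its population-scaled selection coefficient are
$$\Gamma=\beta\gamma+\alpha,\qquad s=a\gamma+\zeta .$$
Here $\beta$ is the causal effect of interest and $a$ is the unknown effect of the exposure on fitness. The terms $\alpha$ and $\zeta$ are the direct effects on the outcome and on fitness. Let $\nu$ be the law of $(\gamma,\alpha,\zeta)$ over all sites, polymorphic or not. We write $E$ for expectation under $\nu$ and $\mathbb E$ for expectation over the data.

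We call a symmetric variable *unimodal* if it is distributed as $VU$, where $V\ge0$ and $U$ is independent of $V$ and uniform on $[-1,1]$. By Khintchine's theorem this is the usual notion, with an atom at zero allowed [16].

**Assumption 1 (InSIDE before selection).** *Under $\nu$, the vectors $(\gamma,\alpha,\zeta)$, $(-\gamma,\alpha,\zeta)$ and $(\gamma,-\alpha,-\zeta)$ have the same law. Given $\gamma$, the variable $\zeta$ is unimodal. Moreover, $0<E\gamma^2<\infty$ and $E\alpha^2<\infty$.*

Because the alleles are labeled at random, the symmetry holds whenever $\gamma$ is independent of $(\alpha,\zeta)$. It also holds for mixtures of such laws, including centered mixtures of valid, pleiotropic and null instruments.

With additive selection and symmetric scaled mutation rate $\theta$, Wright's stationary density for the allele frequency $x$ is proportional to $e^{sx}\{x(1-x)\}^{\theta-1}$ [11]. Its integral is asymptotic to $(1+e^s)/\theta$ as $\theta\to0$. We use this low-mutation form and retain the sites with minor allele frequency (MAF) at least $x_0\in(0,1/2)$. Put $I=[x_0,1-x_0]$.

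**Assumption 2 (Sampling).** *The vectors $(\gamma_j,\alpha_j,\zeta_j,x_j)$, $j=1,\dots,p$, are independent with law*
$$\frac1{C_\nu}\,\frac{e^{sx}}{(1+e^s)\,x(1-x)}\;\nu(d\gamma,d\alpha,d\zeta)\,dx,\qquad x\in I, \tag{1}$$
*where $C_\nu$ is the normalizing constant. Given these vectors, the estimates $\hat\gamma_j\sim N(\gamma_j,\sigma_{Xj}^2)$ and $\hat\Gamma_j\sim N(\Gamma_j,\sigma_{Yj}^2)$ are mutually independent. Their variances are $\sigma_{Xj}^2=v_X/\{x_j(1-x_j)\}$ and $\sigma_{Yj}^2=v_Y/\{x_j(1-x_j)\}$, with known $v_X,v_Y>0$.*

We observe $(\hat\gamma_j,\hat\Gamma_j,x_j)$ and let $p\to\infty$ with $x_0,v_X,v_Y$ fixed.

## 3 Method

### 3.1 Natural-selection bias in REgger

Fix $\lambda\ge0$ and $\eta>0$, draw independent $Z_j\sim N(0,\eta^2)$, and let $S_\lambda=\{j:|\hat\gamma_j/\sigma_{Xj}+Z_j|>\lambda\}$. Given the true effects and $x_j$, the variable $\tilde\gamma_j=\hat\gamma_j-\sigma_{Xj}Z_j/\eta^2$ is independent of the event $j\in S_\lambda$.

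The Rao–Blackwellized quantities $\hat\gamma_{j,\rm RB}$ and $\hat\gamma_{j,\rm RB}^2-\hat\sigma^2_{j,\rm RB}$ of [2] are the conditional means of $\tilde\gamma_j$ and $\tilde\gamma_j^2-\sigma_{Xj}^2(1+\eta^{-2})$ given $\hat\gamma_j$, $x_j$ and $j\in S_\lambda$. They are therefore unbiased for $\gamma_j$ and $\gamma_j^2$ on the selected set.

With $\langle f_j\rangle=\sum_{j\in S_\lambda}\sigma_{Yj}^{-2}f_j$ and every SNP coded by its minor allele, the estimators of [2, 3] are
$$\hat\beta_{\rm RIVW}=\frac{\langle\hat\gamma_{j,\rm RB}\hat\Gamma_j\rangle}{\langle\hat\gamma_{j,\rm RB}^2-\hat\sigma_{j,\rm RB}^2\rangle},$$
$$\hat\beta_{\rm RE}=\frac{\langle1\rangle\langle\hat\gamma_{j,\rm RB}\hat\Gamma_j\rangle-\langle\hat\gamma_{j,\rm RB}\rangle\langle\hat\Gamma_j\rangle}{\langle1\rangle\langle\hat\gamma_{j,\rm RB}^2-\hat\sigma_{j,\rm RB}^2\rangle-\langle\hat\gamma_{j,\rm RB}\rangle^2+\langle\sigma_{Yj}^{-2}\hat\sigma_{j,\rm RB}^2\rangle}.$$

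Let $t_0=1-2x_0$, and let $q(\gamma,t)$ be the probability of entering $S_\lambda$ at frequency $(1+t)/2$. It is positive and even in each argument. Define
$$W_+(\gamma,s)=\int_0^{t_0}q(\gamma,t)\frac{\cosh(st/2)}{\cosh(s/2)}\,dt,\qquad W_-(\gamma,s)=\int_0^{t_0}q(\gamma,t)\frac{\sinh(st/2)}{\cosh(s/2)}\,dt .$$
Under Assumptions 1 and 2, the two estimators converge in probability to $\beta+B_{\rm RIVW}$ and $\beta+B_{\rm RE}$ (Appendix S.1), where
$$B_{\rm RIVW}=\frac{E(\gamma\alpha W_+)}{E(\gamma^2W_+)},\qquad B_{\rm RE}=\frac{E(W_+)E(\gamma\alpha W_+)-E(\gamma W_-)E(\alpha W_-)}{E(W_+)E(\gamma^2W_+)-\{E(\gamma W_-)\}^2}. \tag{2}$$
Both biases vanish if $a=0$ or if $E(\alpha\mid\gamma,\zeta)=0$. We therefore consider the case in which both pathways are related to fitness.

**Assumption 3.** *We have $a\ne0$, and $\gamma E(\alpha\mid\gamma,\zeta)$ is not almost surely zero. For some $\varsigma\in\{-1,1\}$, $\varsigma\,\zeta\,E(\alpha\mid\gamma,\zeta)\ge0$ almost surely.*

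**Theorem 1.** *Under Assumptions 1–3, $B_{\rm RIVW}$ is nonzero and has the sign of $-\varsigma a$. Suppose, in addition, that either*

*(i) $|a\gamma|\le2.39$ almost surely; or*

*(ii) $\lambda=0$, and $\gamma$ is unimodal and independent of $(\alpha,\zeta)$.*

*Then, under minor-allele coding, $\langle\gamma_j\rangle/\langle1\rangle$ and $\langle\alpha_j\rangle/\langle1\rangle$ have nonzero limits, and*
$$B_{\rm RE}/B_{\rm RIVW}>1 .$$

Condition (i) restricts only the selection that passes through the exposure. Condition (ii) allows selection of any strength.

To see the mechanism, suppose that both $\gamma$ and $\alpha$ are harmful. Minor alleles then have positive mean effects on both pathways, and Egger regression subtracts the product of these means. But sites at which the two effects offset each other are the most likely to stay polymorphic, so the weighted mean of $\gamma\alpha$ is already negative. The subtraction makes it more negative. This does not contradict the consistency theorem of [3], since InSIDE fails among the observed SNPs.

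### 3.2 The frequency-extrapolated estimator

After inverse variance weighting, (1) gives a site the weight $e^{sx}/(1+e^s)$ at frequency $x$. At $x=0$, the weights of its two alleles sum to one, so selection drops out. This suggests extrapolating to frequency zero. No integrable $w$ on $I$ can make $\int_Iw(x)e^{sx}dx$ close to one for all $s$, since the integral vanishes as $s\to-\infty$. Less is needed, however. Any weight that depends on $\zeta$ alone preserves the orthogonality of $\gamma$ and $\alpha$, and we construct one approximately.

Let $y_1=\sin(\pi x_0/2)$ and $y_2=\cos(\pi x_0/2)$. On the Riemann sphere cut along $\pm[y_1,y_2]$, let $r(v)=\{(v^2-y_1^2)(v^2-y_2^2)\}^{1/2}$, with $r(v)\sim v^2$ at infinity. Set
$$L=\int_{y_2}^\infty\frac{dv}{r(v)},\qquad L'=\int_{y_1}^{y_2}\frac{dv}{|r(v)|},\qquad R=e^{\pi L/L'},$$
$$\Phi(u)=\exp\Big\{\frac{\pi}{L'}\int_u^\infty\frac{dv}{r(v)}\Big\},\qquad \Psi(z)=\Phi\{\cos(\pi z/2)\}.$$
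Define $\omega$ by $\Psi(0)=R^\omega$. The substitution $v=y_2/\sin\vartheta$ gives
$$\boxed{\ \omega=\frac{\int_0^{\pi(1-x_0)/2}(1-k^2\sin^2\vartheta)^{-1/2}\,d\vartheta}{\int_0^{\pi/2}(1-k^2\sin^2\vartheta)^{-1/2}\,d\vartheta},\qquad k=\tan\frac{\pi x_0}{2}.\ } \tag{3}$$
The integrand is increasing and equals $1+O(x_0^2)$. Hence $0<\omega<1-x_0$, and $\omega=1-x_0+O(x_0^3)$ as $x_0\to0$.

For an integer $m\ge1$, define the frequency weight
$$w_m(x)=\frac{2e^{x^2}}{K_m}\operatorname{Im}\{\Psi(x+i0)^m\},\quad x\in I,\qquad K_m=\int_{\mathbb R}\Psi(iy)^me^{-y^2}dy .$$

For a trial value $a'$ of $a$, we correct measurement error in the manner of corrected scores [17]. Dropping the index $j$, put
$$e_0=\exp\{-a'x\hat\gamma-(a'x\sigma_X)^2/2\},\quad e_1=(\hat\gamma+a'x\sigma_X^2)e_0,\quad e_2=\{(\hat\gamma+a'x\sigma_X^2)^2-\sigma_X^2\}e_0 .$$
Differentiating the normal moment generating function shows that $e_l$ has conditional mean $\gamma^le^{-a'x\gamma}$.

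Each SNP supplies one record for each allele, namely $(\hat\gamma_j,\hat\Gamma_j,x_j)$ and $(-\hat\gamma_j,-\hat\Gamma_j,1-x_j)$. Let $[f]$ be the average of $x(1-x)w_m(x)f$ over these $2p$ records, and set
$$\hat T(a')=[xe_1],\qquad \hat N(a')=[e_1\hat\Gamma],\qquad \hat D(a')=[e_2].$$
Fix $M\ge4$ and take $m=\lfloor\log p/(2\log R)\rfloor$. The frequency-extrapolated estimator is
$$\hat\beta_{\rm FE}=\frac{\hat N(\hat a)}{\hat D(\hat a)},\qquad \hat a=\operatorname*{arg\,min}_{|a'|\le M}|\hat T(a')| .$$
We take the smallest minimizer, truncate the ratio to $[-M,M]$, and set it to zero if $\hat D(\hat a)=0$. The estimator does not depend on allele coding. It uses all $p$ SNPs, so there is no winner's curse.

Let $\mathcal P_M$ be the set of $(\beta,a,\nu)$ that satisfy Assumption 1 and
$$|\beta|\le M,\quad |a|\le M,\quad |\gamma|\le M\ \text{a.s.},\quad E\alpha^2\le M,\quad E\big(\gamma^2\mathbf 1\{|\zeta|\le M\}\big)\ge1/M .$$
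The last condition says that some relevant sites escape very strong selection. No moment of $\zeta$ is required, and Assumption 3 is not imposed.

**Theorem 2.** *Under Assumption 2, there is $C=C(x_0,M,v_X,v_Y)$ such that, for all large $p$,*
$$\sup_{\mathcal P_M}\mathbb E|\hat\beta_{\rm FE}-\beta|\le C\,p^{-\omega/2}\log p .$$

### 3.3 Optimality of the exponent

**Theorem 3.** *Under Assumption 2, there is $c>0$ such that, for all large $p$,*
$$\inf_{\hat\beta}\ \sup_{\mathcal P_M}\mathbb E|\hat\beta-\beta|\ge c\,p^{-\omega/2}(\log p)^{-4}.$$
*The bound already holds on the submodel in which $a\neq0$ is any fixed known value, $\gamma=\pm1$ is independent of $(\alpha,\zeta)$, and $\zeta$ is standard Cauchy; $c$ then depends on $a$. It holds even if $(\gamma_j,\Gamma_j)$ are observed without error.*

Thus the minimax risk over $\mathcal P_M$ is $p^{-\omega/2+o(1)}$. The root-$p$ rate is unattainable for every positive MAF cutoff, however large the two GWASs are.

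## 4 Analytical illustrations

We report no simulations or data analyses. The following calculations illustrate the theorems.

### 4.1 Selection on the outcome

Let $s=s_Y\Gamma+\xi$ with $\beta s_Y\ne0$. Suppose that $\gamma,\alpha,\xi$ are independent and unimodal, and that $\gamma$ and $\alpha$ have positive finite variances. Then $a=\beta s_Y$ and $\zeta=s_Y\alpha+\xi$.

A sum of independent symmetric unimodal variables is unimodal [16], so Assumption 1 holds. By (4) below, $s_YE\{\alpha f(\zeta)\}\ge0$ for every bounded odd $f$ that is nonnegative on $(0,\infty)$, strictly so if $f$ is positive there. Hence Assumption 3 holds with $\varsigma=\operatorname{sign}s_Y$.

The RIVW bias is therefore opposite in sign to $\beta$, whether the outcome is harmful or beneficial. Under (i) or (ii), REgger moves the estimate further in that direction.

### 4.2 Weak selection and the MAF cutoff

In the setting of Theorem 1, let $\lambda=0$, let all effects be bounded, and let $\gamma$ be independent of $(\alpha,\zeta)$. Replace $s$ by $\epsilon s$ and put $y=\epsilon s/2$. Then
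$$W_+=t_0-\tfrac12t_0(1-t_0^2/3)y^2+O(y^4),\qquad W_-=\tfrac12t_0^2y+O(y^3).$$
Substitution in (2) gives
$$\lim_{\epsilon\to0}\frac{B_{\rm RE}}{B_{\rm RIVW}}=1+\frac{t_0^2/4}{1-t_0^2/3}.$$
This limit does not depend on the effect distributions, and it tends to $11/8$ as $x_0\to0$.

| MAF cutoff $x_0$ | 0.01 | 0.05 | 0.10 |
|---|---|---|---|
| Weak-selection bias ratio | 1.35 | 1.28 | 1.20 |
| Minimax exponent $\omega/2$ | 0.495 | 0.475 | 0.450 |

## 5 Discussion

Directional pleiotropy among minor alleles is not by itself a reason to prefer REgger to RIVW. Under the conditions of Theorem 1, the process that creates it also breaks InSIDE, and the causal effect lies outside the interval between the two limits, on the RIVW side. Allele frequencies contain the information needed to correct this. Over $\mathcal P_M$, the cost of omitting rare variants is given by (3): a 1% cutoff lowers the exponent by about 1%.

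The results have several limitations. First, (1) assumes equilibrium, symmetric mutation, additive selection, independent causal SNPs and exactly known frequencies. It also assumes no ascertainment beyond the MAF cutoff. Demographic change, stabilizing selection and imperfect tagging are not covered. Second, Theorem 1 does not rank the estimators outside conditions (i) and (ii). Third, the two risk bounds differ by a power of $\log p$. Finally, we have not developed a variance estimator for $\hat\beta_{\rm FE}$, and its oscillating weights may make it imprecise at realistic values of $p$.

## Appendix

The positive constants $c$ and $C$ may change from line to line. They do not depend on $m$, $p$ or $\nu$.

### S.1 Proof of (2) and Theorem 1

**Limits.** Put $t=2x-1$. The weight $\sigma_{Yj}^{-2}$ cancels the factor $x(1-x)$ in (1), and
$$\frac{e^{sx}}{1+e^s}=\frac{e^{st/2}}{2\cosh(s/2)} .$$
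Minor-allele coding multiplies all effects by $-\operatorname{sign}t$. By conditional unbiasedness and the law of large numbers, $p^{-1}$ times
$$\langle1\rangle,\quad\langle\hat\gamma_{j,\rm RB}\rangle,\quad\langle\hat\Gamma_j\rangle,\quad\langle\hat\gamma_{j,\rm RB}\hat\Gamma_j\rangle,\quad\langle\hat\gamma_{j,\rm RB}^2-\hat\sigma_{j,\rm RB}^2\rangle$$
converge to a common positive multiple of
$$E(W_+),\quad-E(\gamma W_-),\quad-E(\Gamma W_-),\quad E(\gamma\Gamma W_+),\quad E(\gamma^2W_+).$$
Integrability follows from Jensen's inequality applied to $\tilde\gamma_j$. The last term in the denominator of $\hat\beta_{\rm RE}$ is $O_p(p)$, which is negligible against $p^2$. The denominator of $B_{\rm RE}$ is positive by Cauchy–Schwarz, since $|W_-|<W_+$. This proves (2).

**Signs.** Replacing $(\gamma,a)$ by $(-\gamma,-a)$, or $\alpha$ by $-\alpha$, reverses both expressions in (2). We may thus assume $a>0$ and $\varsigma=1$.

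If $f$ is bounded and odd, $u,V>0$ are fixed, and $U$ is uniform on $[-1,1]$, then
$$Ef(u+VU)=\frac1{2V}\int_{|u-V|}^{u+V}f(y)\,dy. \tag{4}$$
Consequently, if $f>0$ on $(0,\infty)$, then $Ef(u+\xi)>0$ for every unimodal $\xi$.

Write $u=a|\gamma|$, $v=|\zeta|$ and $\mu=E(\alpha\mid\gamma,\zeta)\operatorname{sign}\zeta\ge0$. By Assumption 1, $\mu$ is a function of $(|\gamma|,|\zeta|)$, and $E(\alpha\mid\gamma,\zeta)=0$ on $\{\zeta=0\}$.

The function $W_+$ is even in $s$ and strictly decreasing in $|s|$. Averaging over the signs of $\gamma$ and $\zeta$ gives
$$E(\gamma\alpha W_+)=\tfrac12E\big[|\gamma|\mu\{W_+(\gamma,u+v)-W_+(\gamma,u-v)\}\big]<0 .$$
So $B_{\rm RIVW}<0$.

The function $W_-$ is odd in $s$ and positive for $s>0$. Applying (4) given $\gamma$,
$$E(\gamma W_-)=E\{|\gamma|W_-(\gamma,u+\zeta)\}>0 .$$

Next,
$$E(\alpha W_-)=\tfrac12E\big[\mu\{W_-(\gamma,v+u)+W_-(\gamma,v-u)\}\big].$$
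Put $\bar u=u/2$ and $\bar v=v/2$. By the addition formulas, the $t$-integrand of the term in braces has the sign of
$$\tanh(\bar vt)-\tanh(\bar ut)\tanh\bar u\,\tanh\bar v .$$
For $v>0$ and $0<t<1$, this exceeds $t\tanh\bar v\,(1-\bar u\tanh\bar u)$, because $\tanh(\bar vt)>t\tanh\bar v$ and $\tanh(\bar ut)\le\bar ut$. Under (i), $\bar u\tanh\bar u\le1.195\tanh1.195<1$, so $E(\alpha W_-)>0$.

Under (ii), $W_-$ depends on $s$ alone and $\mu$ on $|\zeta|$ alone. Then $E(\alpha W_-)=E\{\mu W_-(v+a\gamma)\}>0$, by (4) applied given $\zeta$.

In both cases the two weighted means have negative limits. Passing from $B_{\rm RIVW}$ to $B_{\rm RE}$ makes a negative numerator more negative and a positive denominator smaller. Hence $B_{\rm RE}<B_{\rm RIVW}<0$. ∎

### S.2 The frequency weight

The integral of $1/r$ around either cut is $\pm2iL'$, so $\Phi$ is single valued. It is continuous up to each side of the cuts, and $\Phi(-u)=1/\Phi(u)$. Since $r$ is imaginary on the cuts and real on the imaginary axis, $|\Phi|=R$ on $[y_1,y_2]$ and $|\Phi|=1$ on the imaginary axis. On $(y_2,\infty)$, $\log\Phi$ is real with a strictly negative derivative.

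In the strip $|\operatorname{Re}z|<1+x_0$, the point $\cos(\pi z/2)$ avoids the left cut, and it lies in the right cut exactly when $z\in\pm I$. It has nonnegative real part when $|\operatorname{Re}z|\le1$ and is imaginary when $\operatorname{Re}z=\pm1$. With the maximum principle, this gives the following properties.

**(P1)** In this strip cut along $\pm I$, $\Psi$ is even and analytic, $\Psi(\bar z)=\overline{\Psi(z)}$, and $R^{-1}\le|\Psi|\le R$. We have $|\Psi|=R$ on both sides of $\pm I$, $|\Psi|=1$ on $\operatorname{Re}z=\pm1$, and $|\Psi|\ge1$ between these lines.

**(P2)** $\Psi(iy)$ is positive and strictly decreasing in $|y|$. For some $\tau>0$, $\log\Psi(iy)=\omega\log R-y^2/(2\tau^2)+O(y^4)$.

In particular, $\omega$ is the harmonic measure of $I\cup(-I)$ at the origin in the strip $|\operatorname{Re}z|<1$. Define the even real functions
$$b_m(\zeta)=\frac1{K_m}\int_{\mathbb R}\Psi(iy)^me^{-y^2}e^{i\zeta y}dy,\qquad b(u)=e^{-\tau^2u^2/2}.$$

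**Lemma 1.** *(a) $K_m\asymp R^{m\omega}/\sqrt m$. For $l=0,1,2$, $m^{l/2}b_m^{(l)}(\sqrt m\,u)\to b^{(l)}(u)$ uniformly in $u\in\mathbb R$.*

*(b) $\|w_m\|_\infty\le CR^m/K_m$. For $l=0,1$ and every real $\zeta$,*
$$\Big|\int_Ix^lw_m(x)e^{\zeta x}dx-b_m^{(l)}(\zeta)\Big|\le\frac{Ce^{\zeta}}{K_m}.$$

*Proof.* (a) By (P2), $R^{-m\omega}\Psi(iy/\sqrt m)^me^{-y^2/m}$ converges pointwise to $e^{-y^2/(2\tau^2)}$. It is at most $e^{-cy^2}$ for $|y|\le\sqrt m$, and at most $e^{-cm}e^{-y^2/m}$ otherwise. The convergence therefore holds in $L^1\{(1+y^2)dy\}$. Integrating and taking Fourier transforms proves (a).

(b) The first bound follows from (P1). Apply Cauchy's theorem to $F(z)=z^l\Psi(z)^me^{z^2+\zeta z}$ on $\{0<\operatorname{Re}z<1\}\setminus I$. The factor $e^{z^2}$ removes the contributions at infinity, so
$$\int_{\mathbb R} F(iy)\,dy-\int_{\mathbb R} F(1+iy)\,dy=2\int_Ix^le^{x^2+\zeta x}\operatorname{Im}\{\Psi(x+i0)^m\}\,dx .$$
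The first integral equals $K_mb_m^{(l)}(\zeta)$. The second is at most $Ce^\zeta$ in modulus, since $|\Psi(1+iy)|=1$. ∎

### S.3 Proof of Theorem 2

All bounds below are uniform over $\mathcal P_M$ and $|a'|\le M$. We have $\nu(|\zeta|\le M)\ge M^{-3}$, so $c\le C_\nu\le C$. In particular, (1) has a bounded density with respect to $\nu\otimes dx$.

Put $d=a-a'$, so that $s-a'\gamma=\zeta+d\gamma$, and define
$$T(a')=E\{\gamma b_m'(\zeta+d\gamma)\},\quad N(a')=E\{\gamma\Gamma b_m(\zeta+d\gamma)\},\quad D(a')=E\{\gamma^2b_m(\zeta+d\gamma)\}.$$

**Step 1: approximation of $T$, $N$ and $D$.** The law (1) is unchanged by exchanging the alleles, so the two records of a SNP have the same law. By Lemma 1(b),
$$C_\nu\,\mathbb E\hat N(a')=E\Big\{\frac{\gamma\Gamma}{1+e^s}\int_Iw_m(x)e^{(s-a'\gamma)x}dx\Big\}=E\Big\{\frac{\gamma\Gamma\,b_m(s-a'\gamma)}{1+e^s}\Big\}+O(K_m^{-1}).$$
The remainder uses $e^{s-a'\gamma}/(1+e^s)\le e^{M^2}$. This is why no tail condition on $\zeta$ is needed.

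The numerator in the last expectation is unchanged when $(\gamma,\alpha,\zeta)$ changes sign. Since $(1+e^s)^{-1}+(1+e^{-s})^{-1}=1$, that expectation equals $N(a')/2$. The same argument applies to $\hat D$. It also applies to $\hat T$, with $l=1$, because $b_m'$ is odd.

The summands and their $a'$-derivatives have second moments at most $C\|w_m\|_\infty^2$. Apply $\sup|G|\le|G(0)|+\int_{-M}^M|G'|$ to each centered average. Its expected supremum is at most $C\|w_m\|_\infty/\sqrt p\le C/K_m$, since $R^m\le\sqrt p$. Thus
$$\Delta:=\sup_{|a'|\le M}\max\big\{|2C_\nu\hat T-T|,\ |2C_\nu\hat N-N|,\ |2C_\nu\hat D-D|\big\}$$
satisfies $\mathbb E\Delta\le C/K_m$.

**Step 2: estimation of $a$.** By sign symmetry, $T(a)=0$. Since $|d\gamma|\le2M^2$, the mean value theorem and Lemma 1(a) give
$$T(a')=\frac dm\big[E\{\gamma^2b''(\zeta/\sqrt m)\}+o(1)\big].$$
Write $\zeta=VU$, with $U$ uniform on $[-1,1]$ and independent of $(\gamma,V)$. Integrating over $U$ and using $b'(u)/u=-\tau^2b(u)$,
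$$E\{\gamma^2b''(\zeta/\sqrt m)\}=-\tau^2E\{\gamma^2b(V/\sqrt m)\}.$$
Given $(\gamma,V)$, the event $|\zeta|\le M$ has probability at most $M/V$. The definition of $\mathcal P_M$ then yields $E(\gamma^2\mathbf 1\{V\le2M^4\})\ge1/(2M)$. Hence $|T(a')|\ge c|a-a'|/m$ for large $m$.

By the definition of $\hat a$, $|T(\hat a)|\le2\Delta$. It follows that $|\hat a-a|\le Cm\Delta$.

**Step 3: estimation of $\beta$.** Sign symmetry gives $E\{\gamma\alpha b_m(\zeta)\}=0$, and Lemma 1(a) gives $\|b_m'\|_\infty\le C/\sqrt m$. Therefore, for large $m$,
$$|N(a')-\beta D(a')|\le C|d|/\sqrt m,\qquad D(a')=E\{\gamma^2b(\zeta/\sqrt m)\}+o(1)\ge1/(2M).$$
If $\Delta\le1/(4M)$, these bounds and Step 2 give $|\hat\beta_{\rm FE}-\beta|\le C\sqrt m\,\Delta$. Otherwise the same inequality holds by truncation. Consequently,
$$\mathbb E|\hat\beta_{\rm FE}-\beta|\le C\sqrt m/K_m\le CmR^{-m\omega}\le Cp^{-\omega/2}\log p .\qquad∎$$

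### S.4 Proof of Theorem 3

Fix $a$ with $0<|a|\le M$; constants may now depend on $a$. Let $A(\zeta)=1/\{\pi(1+\zeta^2)\}$. We first construct a perturbation that mimics a change in $\beta$ at all observed frequencies.

**Lemma 2.** *For each $m\geq 1$ there is an odd real function $\rho$ with $|\rho|\le Cm^4R^{m\omega}A$ such that, for $\gamma=\pm1$ and $x\in I$,*
$$\Big|\int_{\mathbb R}\{\rho(\zeta)-\gamma A(\zeta)\}\frac{e^{\zeta x}}{1+e^{a\gamma+\zeta}}\,d\zeta\Big|\le Cm^2R^{m(\omega-1)} .$$

*Proof.* Put $\Theta=\Psi^{-m}+R^{-2m}\Psi^m$. The two boundary values of $\Psi$ on $\pm I$ are conjugate and have modulus $R$. So $\Theta$ is continuous across $\pm I$, and hence analytic there by Morera's theorem. By (P1) and (P2),
$$|\Theta|\le2\ \text{ for }|\operatorname{Re}z|\le1,\qquad|\Theta|\le2R^{-m}\ \text{ on }I,\qquad\Theta(iy)\ge R^{-m\omega}.$$

The lines $\operatorname{Re}z=0,\pm1$ are at distance at least $x_0$ from the cuts and from the edge of the strip in (P1). Cauchy's estimates thus bound $\Psi'$ and $\Psi''$ on them. For $l\le2$, it follows that
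$$|\Theta^{(l)}(\pm1+iy)|\le Cm^l,\qquad|\Theta^{(l)}(iy)|\le Cm^l\Theta(iy).$$

Define the even real functions
$$h(\zeta)=\frac1{2\pi}\int_{\mathbb R}\frac{\Theta(iy)}{4+y^2}e^{-i\zeta y}dy,\qquad g(\zeta)=\frac1{2\pi}\int_{\mathbb R}\frac{(4+y^2)e^{-|y|}}{\Theta(iy)}e^{-i\zeta y}dy .$$
For $h$, move the contour $z=iy$ to $\operatorname{Re}z=\pm1$ and integrate by parts twice. For $g$, integrate by parts twice on each half-line. Together with the trivial bounds for $|\zeta|\le1$, this gives
$$|h(\zeta)|\le Cm^2e^{-|\zeta|}A(\zeta),\qquad|g(\zeta)|\le Cm^2R^{m\omega}A(\zeta).$$
The Fourier transform of $A$ is $e^{-|y|}$, so $h*g=A$. By Fourier inversion and analytic continuation, $\int h(\zeta)e^{\zeta z}d\zeta=\Theta(z)/(4-z^2)$ for $|\operatorname{Re}z|<1$.

Let $J=h*(g\mathbf 1_{(-\infty,0)})$. Then $J(\zeta)+J(-\zeta)=A(\zeta)$. Since $A*A\le2A$,
$$|J(\zeta)|\le Cm^4R^{m\omega}\min(1,e^{-\zeta})A(\zeta). \tag{5}$$
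For $x\in I$,
$$\Big|\int J(\zeta)e^{\zeta x}d\zeta\Big|\le\frac{|\Theta(x)|}{4-x^2}\,\|g\|_1\le Cm^2R^{m(\omega-1)}. \tag{6}$$
Because $I$ is invariant under $x\mapsto1-x$, the final bound in (6) also holds for $Q(\zeta)=e^{-\zeta}J(-\zeta)$.

Now set
$$\rho(\zeta)=\frac{(\cosh a+e^{\zeta})J(\zeta)-(\cosh a+e^{-\zeta})J(-\zeta)}{\sinh a}.$$
This function is odd, and (5) gives the bound on $|\rho|$. Using $A=J+e^\zeta Q$, we find for $\gamma=\pm1$ that
$$\frac{\rho-\gamma A}{1+e^{a\gamma+\zeta}}=\frac{e^{-a\gamma}J-Q}{\sinh a}.$$
The claim now follows from (6). ∎

**Two hypotheses.** Take $m=\lceil\log p/(2\log R)\rceil$ and $\delta=cm^{-4}R^{-m\omega}$, with $c$ small enough that $\delta\le1/2$ and $\delta|\rho|\le A/2$. Let $f$ be the standard logistic density, so that $|(\log f)'|\le1$. Define the commuting operators
$$\mathsf Cf(y)=\tfrac12\{f(y-\delta)+f(y+\delta)\},\qquad\mathsf Sf(y)=\tfrac12\{f(y-\delta)-f(y+\delta)\}.$$
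Then $|\mathsf Sf|\le\delta\,\mathsf Cf$.

Under hypothesis $\pm$, let $\beta=\pm\delta$. Let $\gamma$ be a fair sign, independent of $(\alpha,\zeta)$, and give $(\alpha,\zeta)$ the density
$$H_\pm(\alpha,\zeta)=\mathsf Cf(\alpha)A(\zeta)\mp\mathsf Sf(\alpha)\rho(\zeta)\ \ge\ \tfrac12\mathsf Cf(\alpha)A(\zeta).$$
Both $\mathsf Sf$ and $\rho$ are odd. Hence $H_\pm$ is centrally symmetric, its $\zeta$-marginal is $A$, and $E\alpha^2=\pi^2/3+\delta^2<4$. Both hypotheses thus belong to $\mathcal P_M$, and they have the same $C_\nu$.

**Their distance.** Given $\gamma$, the density of $(\Gamma,\zeta)$ under $\nu$ is $(\mathsf C\pm\gamma\mathsf S)H_\pm$, with the operators acting on the first argument. The difference between these two densities is exactly
$$2\,\mathsf C\mathsf Sf(\Gamma)\,\{\gamma A(\zeta)-\rho(\zeta)\}.$$
Let $q_\pm$ be the densities of $(\gamma,\Gamma,x)$ under (1). The lower bound on $H_\pm$ gives $q_\pm\ge cf(\Gamma)$. Lemma 2 and $|\mathsf C\mathsf Sf|\le C\delta f$ give
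$$|q_+-q_-|\le C\delta m^2R^{m(\omega-1)}f(\Gamma)\le Cm^{-2}R^{-m}f(\Gamma).$$
Therefore $\chi^2(q_+,q_-)\le Cm^{-4}R^{-2m}=o(1/p)$.

The total variation distance $\mathrm{TV}$ between the two $p$-fold products thus tends to zero. Adding the GWAS noise cannot increase it. For any estimator,
$$\mathbb E_+|\hat\beta-\delta|+\mathbb E_-|\hat\beta+\delta|\ge2\delta(1-\mathrm{TV}).$$
Since $\delta\asymp p^{-\omega/2}(\log p)^{-4}$, the theorem follows. ∎

## References

1. Bowden J, Davey Smith G, Burgess S. Mendelian randomization with invalid instruments: effect estimation and bias detection through Egger regression. *Int J Epidemiol*, 2015.
2. Ma X, Wang J, Wu C. Breaking the winner's curse in Mendelian randomization: rerandomized inverse variance weighted estimator. *Ann Statist*, 2023.
3. Su Y, Ma Y, Yin P, Wang P. Rerandomized Egger estimator in two-sample summary-data Mendelian randomization. arXiv:2507.09634.
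4. Lin Z, Pan I, Pan W. A practical problem with Egger regression in Mendelian randomization. *PLoS Genet*, 2022.
5. Dudbridge F, et al. Getting to GRIPS with MR-Egger: modelling directional pleiotropy independently of allele coding. 2025.
6. Hartwig FP, Davey Smith G, Dudbridge F, Bowden J. The INSIDE assumption under all positive coding: interpretation and partial empirical assessment. arXiv:2609.37347.
7. Ma Y, Su Y, Liu X, et al. Modified Egger intercept tests for detecting horizontal pleiotropy in two-sample summary-data Mendelian randomization. arXiv:2605.28471.
8. Lande R. The genetic covariance between characters maintained by pleiotropic mutations. *Genetics*, 1980.
9. Zeng J, et al. Signatures of negative selection in the genetic architecture of human complex traits. *Nat Genet*, 2018.
10. Gkatzionis A, Burgess S. Contextualizing selection bias in Mendelian randomization: how bad is it likely to be? *Int J Epidemiol*, 2019.
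11. Wright S. Evolution in Mendelian populations. *Genetics*, 1931.
12. Trefethen LN. Quantifying the ill-conditioning of analytic continuation. *BIT Numer Math*, 2020.
13. Polyanskiy Y, Suresh AT, Wu Y. Sample complexity of population recovery. *COLT*, 2017.
14. Akhiezer NI. *Elements of the Theory of Elliptic Functions*. AMS, 1990.
15. Aizenberg L. *Carleman's Formulas in Complex Analysis*. Kluwer, 1993.
16. Dharmadhikari S, Joag-Dev K. *Unimodality, Convexity, and Applications*. Academic Press, 1988.
17. Nakamura T. Corrected score function for errors-in-variables models: methodology and application to generalized linear models. *Biometrika*, 1990.
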